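# The Price of a Small Minimizability Gap in Score-Based Multi-Class Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency guarantees for score-based abstention surrogates improve as the minimizability gap shrinks. We ask what a small gap costs in training time. Consider a comp-sum abstention surrogate with a convex profile, $n$ classes, and gap $\delta\le 1/n$ on realizable problems. We prove that SGD, started from a zero output layer, abstains on *every* input for time $\min\{\Omega(1/\delta),e^{\Omega(n)}\}$. This holds for all data without a dominant class and all networks with a bias and bounded non-negative last-layer features, however those features are learned. For the cross-entropy family $\mathsf L_\mu$, the time is $\widetilde\Omega(n^{(\mu-1)/(2-\mu)})$ for $1<\mu<2$, exponential for $\mu=2$, and infinite for $\mu>2$. The bounds are tight up to logarithmic factors and the constant in the exponential. A mixture of two cross-entropy surrogates attains the trade-off, and two-stage training avoids it.

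## 1 Introduction

A classifier that may abstain is useful when a mistake costs more than a referral, as in screening or in routing queries to a larger model. It is only useful if it eventually answers. Abstaining everywhere is easy to learn, and at the start of training it is better than guessing.

In the score-based formulation of Mozannar and Sontag (2020) and Cao et al. (2022), abstention is an extra label with its own score. Mao, Mohri and Zhong (2023) proved $\mathcal H$-consistency bounds for a family $\mathsf L_\mu$ of surrogates in this formulation. They computed the minimizability gaps for deterministic distributions and recommended the $\mu$ with the smallest gap. They later showed that $\mathsf L_2$ is both Bayes-consistent and realizable $\mathcal H$-consistent (Mao, Mohri and Zhong, 2024).

One entry in the 2023 experiments suggests that this advice has a cost. On CIFAR-100 with abstention cost $0.15$, the surrogate with $\mu=1.7$ has abstention loss $14.99\%\pm0.01\%$. A model that never answers has loss $15\%$. Does reducing the minimizability gap force training to stall?

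We show that it does, and we determine for how long. The gap measures the most that can be gained by keeping some probability on abstention when the label is certain. The surrogate treats abstention like any other label. The same quantity therefore limits the pull on the *correct* label once abstention has taken over.

Collapse to abstention has been studied for policy gradient, which corresponds to $\mu=2$. Che et al. (2026) identified its mechanism: shared parameters drive all inputs towards abstention, and saturation then starves the answers of gradient. To our knowledge, no earlier result relates training time to the minimizability gap, or gives lower bounds that hold for all balanced data and arbitrary feature learning. Appendix A has a fuller comparison.

Section 2 defines the losses and the training model. Section 3 treats single-stage surrogates, Section 4 the two-stage scheme, and Section 5 returns to the CIFAR-100 result. Our contributions are as follows.

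- A lower bound on training time in terms of the minimizability gap. It implies that every realizable $\mathcal H$-consistent comp-sum abstention surrogate with a convex profile needs exponential time.
- The three regimes of $\mathsf L_\mu$, with the exact exponent $(\mu-1)/(2-\mu)$ in the polynomial regime.
- Matching upper bounds, including a mixture surrogate whose trade-off is optimal up to logarithmic factors.
- An exponential separation between these consistent single-stage surrogates and two-stage training.

## 2 Preliminary

**Score-Based Abstention.** The labels are $\mathcal Y=\{1,\dots,n\}$, and $n+1$ denotes abstention. A hypothesis $h$ abstains on $x$ if $h(x,n+1)\ge\max_{j\le n}h(x,j)$, and otherwise predicts a label of highest score. The loss $\mathsf L_{\rm abs}$ is $0$ for a correct prediction, $1$ for a wrong one, and $c\in(0,1)$ for abstention. We set $\theta=1-c$.

**Surrogate Losses.** Let $s_h(x,\cdot)$ be the softmax of the $n+1$ scores. A *profile* is a continuous non-increasing function $\Psi$ on $[0,1]$, differentiable on $(0,1)$, with $\Psi(0)=1$ and $\Psi(1)=0$. Its comp-sum abstention surrogate is

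$$\mathsf L_\Psi(h,x,y)=\Psi(s_h(x,y))+\theta\,\Psi(s_h(x,n+1)).\tag{1}$$

For $\mu>1$, the profile $1-s^{\mu-1}$ gives the loss $\mathsf L_\mu$ of Mao et al. (2023), multiplied by $\mu-1$. With $\omega(s)=-s\Psi'(s)$, the negative derivative of (1) with respect to the $j$-th score is

$$G_j(h,x,y)=\omega(a)1_{j=y}+\theta\omega(r)1_{j=n+1}-Z\,s_h(x,j),\tag{2}$$

where $a=s_h(x,y)$, $r=s_h(x,n+1)$ and $Z=\omega(a)+\theta\omega(r)$.

**Minimizability Gaps.** Write $\mathcal E_{\mathsf L}(h)$ for the expected loss and $\mathcal E^*_{\mathsf L}(\mathcal H)$ for its infimum over $\mathcal H$. The minimizability gap is

$$\mathcal M_{\mathsf L}(\mathcal H)=\mathcal E^*_{\mathsf L}(\mathcal H)-\mathbb E_x\inf_{h\in\mathcal H}\mathbb E_{y\mid x}\,\mathsf L(h,x,y).$$

A *realizable problem* consists of a distribution and a set $\mathcal H$ closed under scaling, such that some $h^*\in\mathcal H$ almost surely gives the true label the strictly highest score. A surrogate is *realizable $\mathcal H$-consistent* if its minimizers have zero abstention loss on every realizable problem (Long and Servedio, 2013; Mozannar et al., 2023).

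**Training Runs.** Step $t$ uses a step size $\eta_t\in(0,1]$ and a batch $S_t$. The batch is any distribution on examples and may be chosen adaptively. The weight decay $\lambda\ge0$ satisfies $\eta_t\lambda\le1/2$. Put

$$\alpha_{t,i}=\eta_i\prod_{i<l<t}(1-\eta_l\lambda),\qquad \tau_t=\sum_{i<t}\alpha_{t,i}.$$

The *effective time* $\tau_t$ is non-decreasing and is at most $\min\{\sum_{i<t}\eta_i,\,1/\lambda\}$.

**Definition 1.** Let $\rho\in(0,1]$ and $B\ge0$. A *$(\rho,B)$-run* is a sequence of hypotheses of the form

$$h_t(x,j)=h_t^0(x,j)+\sum_{i<t}\alpha_{t,i}\,\mathbb E_{(x',y')\sim S_i}\big[K_{t,i}(x,x')\,G_j(h_i,x',y')\big],\tag{3}$$

where $|h^0_t|\le B$ and $\rho\le K_{t,i}\le1/\rho$. It is *$\kappa$-balanced* if every label has probability at most $\kappa$ under every $S_t$. This forces $n\ge1/\kappa$.

For example, let $h_t(x,j)=\langle w_{t,j},\phi_t(x)\rangle$ be a network whose output layer is trained by SGD with weight decay. Unrolling the updates gives (3) with $K_{t,i}(x,x')=\langle\phi_t(x),\phi_i(x')\rangle$. Suppose $\phi_t$ consists of a bias coordinate $1$ and a non-negative activation vector of norm at most $R$. Then we can take $\rho=1/(1+R^2)$ and $B=\sqrt{1+R^2}\max_j\|w_{0,j}\|$. The lower layers may change arbitrarily between steps.

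Momentum $\xi\in[0,1)$ is also covered, with a constant step size and decoupled weight decay satisfying $\eta\lambda\le(1-\xi)/2$. Heavy-ball and Nesterov updates weight the gradient from $l$ steps earlier by some $m_l\in[0,2\xi^l]$, with $m_0\ge1$. This multiplies $K_{t,i}$ by $\sum_{l<t-i}m_l(1-\eta\lambda)^{-l}\in[1,4/(1-\xi)]$, which only changes $\rho$.

## 3 Single-stage score-based formulation

### 3.1 Minimizability Gaps on Realizable Problems

Define the *gap of a profile* by

$$\delta(\Psi)=\theta-\min_{0\le s\le1}F(s),\qquad F(s)=\Psi(1-s)+\theta\Psi(s).\tag{4}$$

Since $F(0)=\theta$, we have $0\le\delta(\Psi)\le\theta$.

**Theorem 2 (Meaning of the gap).** *Let $\Psi$ be a profile with $\Psi(1/n)\ge\theta$, and let $\delta=\delta(\Psi)$.*

*(a) The supremum of $\mathcal M_{\mathsf L_\Psi}(\mathcal H)$ over realizable problems is $\delta$.*

*(b) For each $0<\epsilon<\delta/(1+\delta)$, there is a realizable problem on which $\mathsf L_\Psi$ has minimizers and all of them have abstention loss $\epsilon$.*

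*(c) If $\Psi$ is convex, then $\mathsf L_\Psi$ is realizable $\mathcal H$-consistent if and only if $\delta=0$.*

Appendix B.1 contains the proof. For a fixed profile, the condition $\Psi(1/n)\ge\theta$ holds for all large $n$. The gap of $\mathsf L_\mu$ is zero for $\mu\ge2$. For $1<\mu<2$, Hölder's inequality gives

$$\delta_\mu=\big(1+\theta^{1/(2-\mu)}\big)^{2-\mu}-1,$$

in agreement with the computation of Mao et al. (2023).

### 3.2 The Trade-Off Between Gap and Training Time

**Theorem 3 (A small gap forces a long stall).** *Fix $c$, $\rho$ and $B$. There is $\kappa>0$ such that the following holds for every $n$, every convex profile $\Psi$ with $\delta(\Psi)\le1/n$, and every $\kappa$-balanced $(\rho,B)$-run on $\mathsf L_\Psi$. The hypothesis $h_t$ abstains on every input whenever*

$$\frac{Bn}{\kappa}\le\tau_t\le\min\Big\{\frac{\kappa}{\delta(\Psi)},\ e^{\kappa n}\Big\},$$

*where $\kappa/0=\infty$.*

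The proof, in Appendix B.2, compares the accumulated push towards abstention with the accumulated push towards any one label. The first receives a contribution from every example and the second from a fraction $\kappa$ of them, so abstention wins at the start. Afterwards, the pull on a correct label of probability $a$ is at most $(a+\delta)/\theta$. Up to time $T$, the first term adds only $O(\log(nT)/n)$ and the second only $O(\delta T)$.

The constant $\kappa$ does not depend on the profile or on the data. The labels may be noiseless and the features may separate them perfectly. The abstention loss during the stall is nevertheless exactly $c$, under every test distribution.

With a zero output layer, $B=0$ and the stall starts at once. With $B>0$ it starts after time $O(n)$, even if the initial hypothesis was perfect.

By Theorem 2(c), every realizable $\mathcal H$-consistent surrogate with a convex profile stalls for time $e^{\kappa n}$. Moreover, since $\tau_t\le1/\lambda$, any weight decay $\lambda\ge\max\{\delta/\kappa,e^{-\kappa n}\}$ makes the stall permanent once it has begun.

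### 3.3 Cross-Entropy Score-Based Surrogates

For fixed $\mu<2$, the gap $\delta_\mu$ does not shrink with $n$, so Theorem 3 does not apply. These surrogates still stall for a time that grows with $n$.

**Theorem 4 (Three regimes).** *Fix $c$, $\rho$, $B$ and $\mu>1$. There is $\kappa>0$ such that, in every $\kappa$-balanced $(\rho,B)$-run on $\mathsf L_\mu$, the hypothesis $h_t$ abstains on every input whenever $Bn^{\mu-1}/\kappa\le\tau_t\le T_\mu$, where*

$$T_\mu=\begin{cases}\kappa\,(n/\log n)^{\frac{\mu-1}{2-\mu}}&1<\mu<2,\\ e^{\kappa n}&\mu=2,\\ \infty&\mu>2.\end{cases}$$

This is also proved in Appendix B.2. At uniform scores the gradient has order $n^{-(\mu-1)}$, so the base loss has its own time scale $n^{\mu-1}$. The abstention term divides this exponent by $2-\mu$. For $\mu>2$, the surrogate has zero gap and a linear $\mathcal H$-consistency bound, yet a run started from zero never makes a prediction.

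### 3.4 Matching Upper Bounds

For $0<\gamma\le1/2$, define the *mixture profile*

$$\Psi_\gamma(s)=(1-\gamma)(1-s)+\gamma(1-s^p),\qquad p=\frac1{\log(n/\gamma)}.$$

Its surrogate is $(1-\gamma)\mathsf L_2+\gamma\mathsf L_{1+p}$. By (4), $\delta$ is a convex function of the profile, so $\delta(\Psi_\gamma)\le\gamma$.

The *symmetric sample* consists of $k\le n$ inputs $x_1,\dots,x_k$, where $x_i$ has label $i$. The features are fixed unit vectors with $\langle\phi(x_i),\phi(x_j)\rangle=\rho\in(0,1)$ for $i\ne j$.

**Theorem 5 (Tightness).** *Let $2\le k\le n$, with $n$ sufficiently large in terms of $c$. Train a linear hypothesis on the symmetric sample by full-batch gradient descent from zero, with step size $\eta\le1/3$ and no weight decay. For each surrogate below, there is a first step $t^*$ at which the hypothesis predicts on the sample. It then classifies all $k$ inputs correctly, and*

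$$\eta t^*\le\begin{cases}Ck\,(kn)^{\frac{\mu-1}{2-\mu}}\log n&\text{for }\mathsf L_\mu,\ 1<\mu<2,\\ e^{Ckn}&\text{for }\mathsf L_2,\\ Ck\,\gamma^{-1}\log^2(n/\gamma)&\text{for }\mathsf L_{\Psi_\gamma}.\end{cases}$$

*The constant $C$ depends only on $c$, $\rho$ and, in the first case, $\mu$.*

Appendix B.3 contains the proof. With the constant $k=\lceil1/\kappa\rceil$, these are $\kappa$-balanced runs. Theorems 3 and 4 are therefore tight up to logarithmic factors and the constant in the exponential.

The theorem also shows that raising $\mu$ is a poor way to reduce the gap. As $\mu\uparrow2$,

$$\frac{\mu-1}{2-\mu}\sim\frac{\log(1/\delta_\mu)}{\log(1/\theta)}.$$

A small fixed gap $\gamma$ thus costs time $n^{\Omega(\log(1/\gamma))}$ within the family $\mathsf L_\mu$. The mixture achieves the same gap in time $\widetilde O(k/\gamma)$ on the symmetric sample.

Neither positivity nor balance can be dropped. By (2), the first step on the symmetric sample puts the correct score above the abstention score whenever $\theta(1+(k-1)\rho)<1$. This includes the cases $\rho=0$ and $k=1$.

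## 4 Two-stage score-based formulation

The two-stage scheme of Mao et al. (2023) first fits the $n$ label scores with the logistic loss. It then freezes them and fits the abstention score with the loss

$$1_{\hat y(x)\ne y}\,\Phi\big(h(x,n+1)-\max_{j\le n}h(x,j)\big)+c\,\Phi\big(\max_{j\le n}h(x,j)-h(x,n+1)\big).$$

Here $\hat y$ is the first-stage prediction, and we take $\Phi$ decreasing and differentiable. They prove Bayes-consistency and realizable $\mathcal H$-consistency for this scheme. A standard convexity argument shows that it also trains quickly.

**Proposition 6.** *Consider $N$ examples with fixed features satisfying $0\le\langle\phi(x),\phi(x')\rangle\le1$. Suppose a weight matrix of Frobenius norm $1$ classifies them with margin $\zeta$. Run the first stage by gradient descent from zero, with step size $1$, for at least $2N\zeta^{-2}\log^2(4Nn)$ steps. Then every iterate of second-stage gradient descent from zero has zero abstention loss on the sample.*

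See Appendix B.4. Now take any $\kappa$-balanced sample with inner products in $[\rho,1]$, and with $N$ and $1/\zeta$ polynomial in $n$. Two-stage training fits it in polynomially many steps. Gradient descent from zero, on any realizable $\mathcal H$-consistent surrogate (1) with a convex profile, abstains on all of it for $e^{\kappa n}$ steps.

## 5 Discussion of earlier experiments

Mao et al. (2023) attribute their CIFAR-100 result for $\mu=1.7$ to the factor $(n+1)^{\mu-1}$ in their consistency bound. Theorem 4 offers a different explanation, which also accounts for the loss being so close to $c$. At $\mu=1.7$ the exponent is $7/3$, and going from 10 to 100 classes multiplies $n^{7/3}$ by about $215$. Their training schedule is the same in both cases.

This is an interpretation, and we have not proved it of those runs. Their rejection rates are not reported, our constants are not explicit, and we ran no new experiments.

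## 6 Conclusion

For comp-sum abstention surrogates with convex profiles, a small minimizability gap must be paid for in training time, and a zero gap costs exponential time. Mixing two surrogates achieves the best trade-off up to logarithmic factors, and training in two stages avoids it. Our lower bounds do not cover adaptive methods such as Adam, unbounded features, or single-stage losses outside the form (1).

## Appendix A. Related work

Mozannar et al. (2023) showed that the logistic score-based surrogate is not realizable $\mathcal H$-consistent. Mao et al. (2024) gave a realizable $\mathcal H$-consistent family. The member for which they prove Bayes-consistency at general costs equals $\mathsf L_2$ up to an additive constant, so Theorem 3 applies to it. Narasimhan et al. (2022) identified underfitting in deferral surrogates. Montreuil et al. (2026) computed the per-example gradients and Hessians of additive surrogates.

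Up to a constant, $-\mathsf L_2$ is the expected reward of a softmax policy that earns $1$ for a correct answer, $\theta$ for abstaining and $0$ otherwise. Mei et al. (2020) showed that softmax policy gradient is slow from a poor initialization. Li et al. (2021) constructed Markov decision processes on which it needs exponential time.

The closest work is that of Che et al. (2026). They prove a collapse law for gradient flow on a gate with a shared bounded readout, under hypotheses checked along the run. They also show that escape is exponentially delayed in the gain required, and that the answers receive only logarithmic total signal during the plateau. Arora et al. (2026) likewise observe vanishing gradients at a saturated fallback. Our results apply to discrete stochastic updates and arbitrary learned features. They cover a whole class of losses and give the dependence on the gap and on $n$.

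Without abstention, Zhang and Sabuncu (2018) noted that the mean absolute error trains slowly, and Wang et al. (2019) mixed it with cross-entropy. The profile $\Psi_\gamma$ adapts that idea.

## Appendix B. Proofs

### B.1 Proof of Theorem 2

(a) Since $a\le1-r$, we always have $\mathsf L_\Psi\ge F(r)\ge\theta-\delta$. Scaling up $h^*$ gives $\mathcal E^*_{\mathsf L_\Psi}(\mathcal H)\le\theta$ by dominated convergence. Hence the minimizability gap is at most $\delta$.

For the converse, let $x$ be uniform on $[0,1]$ with any measurable deterministic labeling. Let $h^*$ give score $1$ to the true label, $0$ to the other labels and $-M$ to abstention. Let $\mathcal H$ consist of the multiples of $h^*$ and all hypotheses that vanish outside a single input. The latter make the pointwise infimum equal to $\theta-\delta$, and their expected loss is at least $\Psi(1/(n+1))\ge\theta$.

For a multiple $\alpha h^*$ there are three cases:

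- if $\alpha\le0$, then $a\le1/n$;
- if $0\le\alpha\le M^{-1/2}$, then $a\le e^{1/\sqrt M}/n$;
- if $\alpha\ge M^{-1/2}$, then $r\le e^{-\sqrt M}$.

In each case the loss is at least $\theta-o(1)$ as $M\to\infty$, uniformly in $\alpha$. So the minimizability gap tends to $\delta$.

(b) For $s\le1/2$ we have $F(s)\le F(1-s)$, so $F$ attains its minimum on $[0,1/2]$. On a set of measure $1-\epsilon$, let $\hat h$ have loss close to $\theta-\delta$, with $a>r$ and with $r$ above all remaining probabilities. Elsewhere, let $\hat h$ give score $1$ to one wrong label and $0$ to everything else. Its expected loss is below $\theta$, because $(1-\epsilon)(\theta-\delta)+\epsilon(1+\theta)<\theta$.

Add the multiples of $\hat h$ to $\mathcal H$ and take $M$ large. Non-positive multiples of $\hat h$ have $a\le1/n$ everywhere, and hence loss at least $\theta$. As $\alpha\to\infty$, the expected loss of $\alpha\hat h$ tends to $\theta+\epsilon$. The infimum over $\mathcal H$ is therefore attained, and only at positive multiples of $\hat h$. These have abstention loss $\epsilon$.

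(c) Necessity follows from (b). Suppose $\delta=0$. If $\Psi'(1/2)=0$, convexity gives $\Psi(1/2)=0$ and $F(1/2)=0<\theta$, a contradiction. So $F'(1/2)=-c\Psi'(1/2)>0$. Since $F$ is convex, it follows that $F\ge F(1/2)>\theta$ on $[1/2,1]$.

If $h$ does not predict $y$, then $a\le1/2$ and $\mathsf L_\Psi\ge F(1-a)\ge F(1/2)$. Thus $\mathsf L_\Psi\ge\theta+(F(1/2)-\theta)\mathsf L_{\rm abs}$ pointwise. A minimizer has expected surrogate loss at most $\theta$, so its abstention loss is zero. ∎

### B.2 Proofs of Theorems 3 and 4

Both theorems follow from one statement about profiles that satisfy, for all $s\in(0,1)$,

$$\omega(s)\le\Lambda(s^q+\beta),\qquad(1-s)\,\omega(s)\ge s^q\Big(\frac{1-s}{\Lambda}-\beta\Big).\tag{5}$$

**Proposition 7.** *Fix $c,\rho,B$, $q>0$ and $\Lambda\ge1$. There is $\kappa>0$ with the following property. Suppose (5) holds with $0\le\beta\le n^{-q}$, and that either*

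*(i) $q\le1$, $T\ge1$, $\beta T\le\kappa$ and $T^{1-q}\log^q(nT)\le\kappa n^q$; or*

*(ii) $q>1$, $\beta=0$ and $T=\infty$.*

*Then, in every $\kappa$-balanced $(\rho,B)$-run, $h_t$ abstains on every input whenever $Bn^q/\kappa\le\tau_t\le T$.*

**Proof.** Constants $C$ depend only on $c,\rho,B,q,\Lambda$. We take $\kappa$ small, so that $n\ge1/\kappa$ is large. Put $L=\log(nT)$, and read $1/L=1/T=0$ in case (ii).

For an example at step $i$, write $\sigma=1-r$ and $U=\theta\omega(r)\sigma$. Since $\beta\le1/(4\Lambda)$ for large $n$, (5) gives

$$U\le2\Lambda\sigma,\qquad r^q\le CU\ \text{ if }r\le\tfrac12,\qquad\sigma\le C(U+\beta)\ \text{ if }r>\tfrac12.\tag{6}$$

Define

$$u_i=\mathbb E_{S_i}U,\qquad v_i=\max_{j\le n}\mathbb E_{S_i}\big[\omega(a)(1_{y=j}+r)\big],$$

$$P_t=\sum_{i<t}\alpha_{t,i}u_i,\qquad Q_t=\sum_{i<t}\alpha_{t,i}v_i.$$

*Step 1: two general bounds.* For every non-increasing $f\ge0$,

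$$\sum_{i<t}\alpha_{t,i}u_if(P_i)\le2\Lambda f(0)+\int_0^\infty f.\tag{7}$$

Indeed, the partial sums $\widetilde P_i=\sum_{l<i}\alpha_{t,l}u_l$ satisfy $\widetilde P_i\le P_i$ and have increments at most $2\Lambda$. So the $i$-th term is at most the integral of $f((z-2\Lambda)_+)$ over $z\in[\widetilde P_i,\widetilde P_{i+1}]$.

By (2), we have $G_{n+1}=U-\omega(a)r$, $G_j\le\omega(a)1_{y=j}$ for $j\le n$, and $\sum_{j\le n}G_j=-G_{n+1}$. Substituting in (3) gives, for every $x$ and every $j\le n$,

$$\begin{gathered}h_t(x,n+1)-h_t(x,j)\ge\rho P_t-Q_t/\rho-2B,\\ h_t(x,j)\le B+Q_t/\rho,\qquad h_t(x,n+1)\le B+P_t/\rho,\\ \frac1n\sum_{j\le n}h_t(x,j)\ge-B-\frac{P_t}{\rho n}.\end{gathered}\tag{8}$$

*Step 2: the induction.* We show that, whenever $\tau_t\le T$,

$$Q_t\le\min\{1,\ \rho^2P_t/2\}.\tag{9}$$

This is trivial for $t=0$. Assume it for all $i<t$. By (8) and Jensen's inequality, $\sum_{j\le n}e^{h_i(x,j)}\ge ne^{-B-P_i/(\rho n)}$. Hence every example at a step $i<t$ satisfies

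$$\begin{gathered}a\le Ce^{-\rho P_i/2}r,\qquad\sigma\le Cne^{-\rho P_i/2}r,\\ a\le Ce^{P_i/(\rho n)}\sigma/n,\qquad r\le Ce^{2P_i/\rho}/n.\end{gathered}\tag{10}$$

In case (i), we also have

$$P_i\le CL\le Cn\qquad\text{for all }i\le t.\tag{11}$$

To see this, note that a step $l<i$ with $P_l>2L/\rho$ has $u_l\le C/T$, by (6) and (10). Such steps contribute at most $C$ to $P_i$. By (7) with $f=1_{[0,2L/\rho]}$, the other steps contribute at most $2\Lambda+2L/\rho$. Finally, (i) implies $L\le n$.

*Step 3: early steps.* Call step $i$ *early* if $P_i\le\frac\rho4\log n$, and *late* otherwise. At an early step, (10) gives

$$a\le C/n,\qquad r\le Cn^{-1/2}\le\tfrac12,\qquad r\ge e^{\rho P_i/2}/(Cn).$$

By (6),

$$u_i\ge n^{-q}e^{q\rho P_i/2}/C.\tag{12}$$

By (5) and $\beta\le n^{-q}$, we have $\omega(a)\le Cn^{-q}$. Balance then gives

$$v_i\le Cn^{-q}(\kappa+n^{-1/2})\le C\sqrt\kappa\,e^{-q\rho P_i/2}u_i.$$

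*Step 4: late steps.* Here we use $v_i\le2\Lambda(\mathbb E_{S_i}a^q+\beta)$. If $r\le1/2$, then (6) and (10) give $a^q\le Ce^{-q\rho P_i/2}U$.

Suppose instead that $r>1/2$. In case (ii),

$$a^q\le\sigma a^{q-1}\le Ce^{-(q-1)\rho P_i/2}U.$$

In case (i), (10) and (11) give $a\le C\sigma/n$. For $q\le1$ and any $b>0$, we have $\sigma^q\le b^{q-1}\sigma+b^q$. Taking $b=L/T$ and using (i) and (6),

$$a^q\le C\kappa\Big(\frac\sigma L+\frac1T\Big)\le C\kappa\Big(\frac UL+\frac1T\Big).$$

*Step 5: closing the induction.* Let $\nu=q\rho/4$ in case (i) and $\nu=(q-1)\rho/4$ in case (ii). At a late step, $e^{-\nu P_i}\le n^{-\nu\rho/4}\le\kappa^{\nu\rho/4}$. Steps 3 and 4 therefore give, for all $i<t$,

$$v_i\le\varepsilon\Big(e^{-\nu P_i}+\frac1L\Big)u_i+\frac\varepsilon T\,1_{i\text{ late}},\tag{13}$$

where $\varepsilon\to0$ as $\kappa\to0$. Summing with the weights $\alpha_{t,i}$, and using (7), (11) and $\tau_t\le T$, gives $Q_t\le C\varepsilon\le1$.

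For the other half of (9), let $m<t$ be the last late step, if there is one, and put $D=\prod_{m<l<t}(1-\eta_l\lambda)$. Then

$$\frac1T\sum_{i\text{ late}}\alpha_{t,i}\le\frac{D\tau_{m+1}}T\le D,\qquad P_t\ge DP_{m+1}\ge\frac{DP_m}2\ge D.$$

So (13) gives $Q_t\le3\varepsilon P_t\le\rho^2P_t/2$. This proves (9).

*Step 6: abstention.* By (8) and (9), $h_t$ abstains everywhere as soon as $P_t\ge P^*:=4B/\rho$. If $B=0$, we are done.

Otherwise, let $u_*=n^{-q}/C$, with $C$ as in (12). We show by induction that $P_i\ge\min\{P^*,u_*\tau_i\}$ for $i\le t$. If $P_i>2P^*$, then $P_{i+1}\ge P^*$. If not, step $i$ is early because $n$ is large, and

$$P_{i+1}\ge(1-\eta_i\lambda)\min\{P^*,u_*\tau_i\}+\eta_iu_*.$$

When $u_*\tau_i\le P^*$, the right side equals $u_*\tau_{i+1}$. Otherwise $\lambda P^*\le u_*\lambda\tau_i\le u_*$, and the right side is at least $P^*$. Hence, for small $\kappa$, the condition $\tau_t\ge Bn^q/\kappa$ implies $P_t\ge P^*$. ∎

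Balance was used only at early steps. When $\lambda=0$, these form an initial segment of effective time $O(n^q)$, by (7) and (12). The later batches may then be arbitrary.

**Proof of Theorem 3.** Let $\delta=\delta(\Psi)$. Convexity gives

$$\Psi(1-s)\le s,\qquad\omega(s)\le1-\Psi(s),\qquad(1-s)\,\omega(s)\ge s\Psi(s).$$

From $F(s)\ge\theta-\delta$ we get $\theta(1-\Psi(s))\le s+\delta$. From $F(1-s)\ge\theta-\delta$ we get $\Psi(s)\ge\theta(1-s)-\delta$. So (5) holds with $q=1$, $\Lambda=1/\theta$ and $\beta=\delta$.

Let $\kappa_0$ be the constant of Proposition 7. For sufficiently small $\kappa$ and all $n\ge1/\kappa$, the value $T=\min\{\kappa/\delta,e^{\kappa n}\}$ satisfies $T\ge1$, $\delta T\le\kappa_0$ and $\log(nT)\le\kappa_0n$. Case (i) applies. ∎

**Proof of Theorem 4.** With $q=\mu-1$, we have $\omega(s)=qs^q$. So (5) holds with $\beta=0$ and $\Lambda=\max\{q,1/q\}$. The case $\mu>2$ is Proposition 7(ii), and the case $\mu=2$ is contained in Theorem 3.

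For $\mu<2$, take $T=\max\{1,T_\mu\}$. Then $\log(nT)\le(\log n)/(1-q)$, so

$$T^{1-q}\log^q(nT)\le(1-q)^{-q}\max\{\log^qn,\ \kappa^{1-q}n^q\}.$$

For small $\kappa$ this is at most $\kappa_0n^q$, where $\kappa_0$ is the constant of Proposition 7. Case (i) applies. ∎

### B.3 Proof of Theorem 5

For each of the three profiles, $\omega$ is non-decreasing and at most $1$, so $Z\le2$. The function $\psi(s)=\omega(s)/s$ is non-increasing. It is at least $\mu-1$ for $\mathsf L_\mu$ and at least $1/2$ for the mixture.

*Reduction.* By symmetry, every input has the same four scores:

- $z_1$ for its own label;
- $z_2$ for the other labels in the sample, each with softmax probability $b$;
- $z_3$ for the unused labels, each with probability $b'$ (ignore these if $k=n$);
- $z_4$ for abstention.

Put $A=\omega(a)-Za$, $V=\theta\omega(r)\sigma-\omega(a)r$ and $\bar\rho=(1+(k-1)\rho)/k$, where $\sigma=1-r$. Let $m=z_1-z_2$ and $d=z_4-z_1$. By (2), the one-step changes are

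$$\begin{aligned}\Delta m&=\tfrac{\eta(1-\rho)}k(A+Zb),\\ \Delta(z_2-z_3)&=\tfrac{\eta\rho}k(A+Zb)-\eta\bar\rho Z(b-b'),\\ \Delta d&=\eta\big(\bar\rho V-\tfrac Ak+\tfrac{k-1}k\rho Zb\big).\end{aligned}$$

Let $t^*$ be the first step with $d<0$, possibly infinite. Before $t^*$ we have $a\le r$, so $\omega(r)a\le\omega(a)r\le\omega(a)(1-a)$. This yields

$$A\ge c\,\omega(a)(1-a)\ge\tfrac c2\,\omega(a),\qquad V\le\sigma-a.$$

Thus $m$ strictly increases. The inequality $z_2\ge z_3$ is preserved, since it implies $b-b'\le z_2-z_3$, and $\eta Z\le1$. So the hypothesis abstains on the sample before $t^*$ and is correct on all of it at $t^*$.

We also have $b\le\sigma-a\le nae^{-m}$. Let $W_t=\sum_{i<t}\eta\,\omega(a_i)$, whose increments are at most $1$. For $t<t^*$, the bounds above give

$$\begin{gathered}m_t\ge\frac{c(1-\rho)}{2k}W_t,\qquad\frac1{a_t}\le1+n+e^{d_t},\\ \Delta d\le\min\Big\{1,\ \Big(\frac{3ne^{-m_t}}{\psi(a_t)}-\frac c{2k}\Big)\Delta W\Big\}.\end{gathered}\tag{14}$$

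*The case $\mathsf L_2$.* Here $\psi=1$. Summing (14) gives $0\le d_t\le Ckn-cW_t/(2k)$ for $t<t^*$. Hence $W_t\le Ck^2n$ and $a_t\ge e^{-Ckn}$. Each step adds $\eta a_t$ to $W$, so $\eta t^*\le e^{Ckn}$ after enlarging $C$.

*The other two cases.* Choose $a_*\le1/n$ with $\psi(a_*)\ge6kn/c$. If $d\ge\log(1/a_*)$, then $a\le e^{-d}\le a_*$, and (14) gives $\Delta d\le0$. So before $t^*$ we always have $d\le\log(1/a_*)+1$, and hence $a\ge a_*/5$.

Once $W_t\ge Ck\log n$, (14) gives $\Delta d\le-c\,\Delta W/(4k)$. Since $d\ge0$ before $t^*$, it follows that $W_t\le Ck\log(1/a_*)$ for all $t<t^*$. Each step adds at least $\eta\,\omega(a_*/5)$ to $W$, so

$$\eta t^*\le\frac{Ck\log(1/a_*)}{\omega(a_*/5)}.$$

For $\mathsf L_\mu$ with $q=\mu-1<1$, take $a_*=(cq/(6kn))^{1/(1-q)}$. This gives the first bound.

For the mixture, take $a_*=(\gamma/n)^3$, so that $a_*^p=e^{-3}$. For large $n$,

$$\psi(a_*)\ge\frac{e^{-3}\,n\,(n/\gamma)^2}{\log(n/\gamma)}\ge\frac{6n^2}c.$$

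Also $\omega(a_*/5)\ge\gamma pe^{-3}/5$. This gives the third bound. ∎

### B.4 Proof of Proposition 6

The average logistic loss $f$ is convex and $1$-smooth in the weight matrix. Gradient descent with step size $1$ therefore does not increase $f$, and for every matrix $w$ it satisfies

$$f(w_{t+1})\le f(w)+\tfrac12\big(\|w_t-w\|^2-\|w_{t+1}-w\|^2\big).$$

Summing gives $f(w_t)\le f(w)+\|w\|^2/(2t)$. Take $w$ to be the margin-$\zeta$ matrix multiplied by $\log(4Nn)/\zeta$. Both terms are then at most $1/(4N)$. So every example has loss at most $1/2<\log2$ and is classified correctly.

The label scores sum to zero throughout the first stage, so their maximum is positive on each example. In the second stage only the term $c\,\Phi(\max_{j\le n}h(x,j)-h(x,n+1))$ is present. Each update thus adds a non-positive combination of feature vectors to the abstention weights. Since the inner products are non-negative, the abstention score stays at most zero on the sample, and the hypothesis never abstains there. ∎
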